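# The cost of approximating the whole Pareto set of strongly convex and portfolio optimization problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 90C60, 90C25, 90C20, 91G10

**Keywords:** Multiple objective programming; Weakly Pareto efficient set; Outer approximation; Oracle complexity; Portfolio optimization

## Abstract

We study the worst-case cost of approximating the entire weakly Pareto efficient set for a fixed number $m\ge2$ of objectives. Consider unconstrained problems with smooth strongly convex objectives of condition number $\kappa\ge8$, whose Pareto set lies in the unit ball. In high dimension, the optimal deterministic first-order method needs $\Theta(\kappa^{m/2}\varepsilon^{1-m})$ evaluations to compute an outer $\varepsilon$-approximation, $\varepsilon\le1/15$. We then show that an explicit description of the problem does not remove the dependence on $\kappa$. For the long-only Markowitz problem with positive definite covariance, it is NP-complete to decide whether a given asset occurs in some efficient portfolio. Outer $\varepsilon$-approximation is NP-hard for every fixed $\varepsilon<1$, even when the efficient set is close to a point or a segment. With $m-1$ return criteria and fixed accuracy, time $\kappa^{(m-1)/2}$ times a polynomial suffices. This exponent is optimal under the Strong Exponential Time Hypothesis.

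## 1. Introduction

A multiobjective optimization problem asks for the simultaneous minimization of several conflicting functions. Its solution is a set, formed by the feasible points at which the objectives cannot all be decreased. Applications often require this set itself and not only its image. In the model of Markowitz (1952), for instance, the risk–return curve does not tell an investor which assets occur in efficient portfolios.

The cost of finding one solution is well understood. Fliege et al. (2019) analyzed steepest descent, Tanabe et al. (2023) gave an accelerated method, and Sampaio (2025) derived lower bounds. For the whole set there are two standard approaches. Inner approximations run a descent method from many starting points. Outer approximations use subdivision to enclose the set, see Dellnitz et al. (2005) and Illés and Lovics (2018).

Grad et al. (2026), who compute joint decreasing directions by linear programming, compare these approaches in their Remark 4. They note that the first gives no control over the solutions found and that the second needs an unpredictable number of starting points. They doubt that good outer approximations of large convex problems can currently be obtained, and they propose an efficient subdivision framework as a research goal. Our aim is to determine how efficient such a framework can be, both for black-box objectives and for their main application, portfolio selection.

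For black-box objectives and fixed $m$, we prove matching bounds. Let the objectives be $1$-strongly convex with $\kappa$-Lipschitz gradients, normalized as in Definition 2.2. A subdivision scheme computes an outer $\varepsilon$-approximation with

$$O\big(\sqrt\kappa\,(\sqrt\kappa/\varepsilon)^{m-1}\big)$$

evaluations, whatever the number of variables (Theorem 3.2). For $\kappa\ge8$, $\varepsilon\le1/15$ and large dimension, no deterministic first-order method does better (Theorem 4.3). The second factor is the number of solutions to be located, and the first is the cost of locating one. In the worst case, warm starts and continuation cannot avoid their product. The same arguments give the order $(L/\varepsilon)^{m/2}$ for approximating the frontier, in the objective space, of convex problems with $L$-Lipschitz gradients and small $\varepsilon/L$.

For portfolio problems, we show that the efficient set can encode an exhaustive search. From any Boolean formula we construct a long-only Markowitz problem with a distinguished asset. If the formula is unsatisfiable, no efficient portfolio holds this asset. Otherwise, some efficient portfolio holds almost nothing else (Theorem 5.4). Outer approximation is therefore NP-hard for every accuracy below $1$. Under standard complexity hypotheses, the construction also gives the optimal exponent of the condition number in the running time. For models with $f$ factors, it shows that the exponent of the input size cannot be $o(f)$ (Theorems 5.1 and 5.5).

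The upper bounds combine classical ideas. The exponent $(m-1)/2$ comes from the approximation of convex bodies by Dudley (1974) and Bronshtein and Ivanov (1975). For approximation in the objective space, see also Papadimitriou and Yannakakis (2000) and Alshahrani (2026). Our main contribution lies in the lower bounds. The first uses the resisting oracle of Nemirovski and Yudin (1983), with smoothing as in Guzmán and Nemirovski (2015). The new step is to place many hard scalar problems along the Pareto set so that each evaluation informs about only a bounded number of them.

The second lower bound has predecessors in parametric optimization. Exponentially long solution paths are known for linear programs (Murty, 1980), support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Disser and Skutella (2019) encoded NP-hard problems in pivoting paths, and Sugishita and Carvalho (2025) did so in bilevel linear programs with one upper-level variable. We use the same principle. In our instances, however, the feasible set is a simplex, the condition number is controlled up to the optimal exponent, and a few boxes suffice to describe the answer.

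Section 2 collects definitions and known results. Section 3 presents the subdivision scheme, and Section 4 proves its optimality. Section 5 treats portfolio problems, and Section 6 contains conclusions and open questions.

Vectors are written in boldface. We denote the all-one vector by $\mathbf e$, the unit vectors by $\mathbf e_i$, the nonnegative orthant by $\mathbb R^m_\oplus$ and the componentwise order by $\leqq$. The norm $\|\cdot\|$ is Euclidean, with closed unit ball $\mathbb B$. The unit simplex is $S_m=\{\mathbf w\in\mathbb R^m_\oplus:\mathbf e^T\mathbf w=1\}$, the projection onto it is $\Pi$, and $JF$ is the Jacobian of $F$. Constants in asymptotic notation may depend on $m$.

## 2. Basic results on Pareto sets and their approximations

Let $\mathcal F\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $F=(F_1,\dots,F_m)^T$, $m\ge2$, have convex differentiable components on $\mathbb R^n$. We consider

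$$\left.\begin{array}{l}\text{Min }F(\mathbf x)\\ \mathbf x\in\mathcal F.\end{array}\right\}\qquad(MOP)$$

A feasible point is *weakly Pareto efficient* if no feasible point is strictly better in every objective. We denote the set of these points by $E$.

**Theorem 2.1** (cf. Miettinen (1999))**.** *A point belongs to $E$ if and only if it minimizes $\mathbf w^TF$ over $\mathcal F$ for some $\mathbf w\in S_m$.*

The function $\phi(\mathbf w)=\inf_{\mathcal F}\mathbf w^TF$ on $S_m$ gives the supporting halfspaces of $F(\mathcal F)+\mathbb R^m_\oplus$. By *approximating the frontier* we mean approximating $\phi$ uniformly.

**Definition 2.1.** A set $Y$ is an *$\varepsilon$-approximation* of a set $X$ if $X\subseteq Y+\varepsilon\mathbb B$ and $Y\subseteq X+\varepsilon\mathbb B$. It is an *outer* $\varepsilon$-approximation if, in addition, $X\subseteq Y$.

**Definition 2.2.** The class $\mathcal C(m,L)$ consists of the problems satisfying the following conditions.

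- (A1) Every $\nabla F_i$ is $L$-Lipschitz on $\mathbb R^n$.
- (A2) We have $\mathbf 0\in\mathcal F$, and for every $\mathbf w\in S_m$ some minimizer of $\mathbf w^TF$ over $\mathcal F$ lies in $\mathbb B$.
- (A3) We have $\|\nabla F_i(\mathbf 0)\|\le L$ for all $i$.

The class $\mathcal S(m,\kappa)$ consists of the problems in $\mathcal C(m,\kappa)$ whose objectives are $1$-strongly convex.

**Remark 1.** In $\mathcal S(m,\kappa)$, condition (A2) gives $E\subseteq\mathbb B$. For $\mathcal F=\mathbb R^n$, condition (A3) follows from (A1) and (A2). A strong convexity modulus $\mu$ and a radius $R$ are covered by scaling, which gives $\kappa=L/\mu$ and replaces $\varepsilon$ by $\varepsilon/R$.

A *first-order method* knows $\mathcal F$, the class and the accuracy. It learns about $F$ through *evaluations*, each of which returns $F(\mathbf x)$ and $JF(\mathbf x)$ at a chosen $\mathbf x\in\mathbb R^n$. All other computations, including the solution of linear or quadratic subproblems, are free.

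**Theorem 2.2** (cf. Beck and Teboulle (2009))**.** *Let $C\subseteq\mathbb B$ be closed and convex. Let $\Phi$ be convex with a $\Lambda$-Lipschitz gradient on $3\mathbb B$, and let $\mathbf x^*$ minimize $\Phi$ over $C$. Starting from $\mathbf x^0\in C$, the accelerated projected gradient method uses $s$ gradients to find $\mathbf x^s\in C$ with*

$$\Phi(\mathbf x^s)-\Phi(\mathbf x^*)\le\frac{2\Lambda\|\mathbf x^0-\mathbf x^*\|^2}{(s+1)^2}.$$

Smoothness on $3\mathbb B$ suffices because the momentum coefficients lie in $[0,1]$, so all extrapolated points belong to $3\mathbb B$.

**Theorem 2.3** (Poincaré–Miranda, cf. Kulpa (1997))**.** *Let $\Theta_1,\dots,\Theta_r$ be continuous on $[0,a]^r$. If each $\Theta_i$ is positive on the face $\tau_i=0$ and negative on the face $\tau_i=a$, then these functions have a common zero.*

## 3. Subdivision scheme for convex multiobjective optimization problems

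We subdivide a parameter cube of dimension $m-1$ instead of the decision space. For $H>0$ and $\mathbf z\in Z:=[-2,2]^{m-1}\times\{0\}$, let

$$\Phi_{\mathbf z}(\mathbf x)=\max_{\mathbf w\in S_m}\Big\{\mathbf w^TF(\mathbf x)-\frac H2\|\mathbf w-\mathbf z\|^2\Big\}.$$

This is a smoothed form of the scalarization of Pascoletti and Serafini (1984). The maximizer is unique, so $\Phi_{\mathbf z}$ is convex and differentiable, with

$$\nabla\Phi_{\mathbf z}(\mathbf x)=JF(\mathbf x)^T\,\Pi\big(\mathbf z+F(\mathbf x)/H\big).\tag{1}$$

The next lemma is a version of the parametrization of Minty (1962).

**Lemma 3.1.** *Let the objectives be $1$-strongly convex. Let $C$ be compact and convex with $E\subseteq C\subseteq\mathcal F$, and assume $|F_i-F_m|\le H$ on $C$ for all $i$. Denote the minimizer of $\Phi_{\mathbf z}$ over $C$ by $\mathbf x_{\mathbf z}$. Then*

$$E=\{\mathbf x_{\mathbf z}:\mathbf z\in Z\}\qquad\text{and}\qquad\|\mathbf x_{\mathbf z}-\mathbf x_{\mathbf z'}\|\le\tfrac12\sqrt H\,\|\mathbf z-\mathbf z'\|.$$

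**Proof.** By (1), $\mathbf x_{\mathbf z}$ minimizes $\mathbf w^TF$ over $C$ for $\mathbf w=\Pi(\mathbf z+F(\mathbf x_{\mathbf z})/H)$. Since $C$ contains the unique minimizer over $\mathcal F$, we get $\mathbf x_{\mathbf z}\in E$.

Conversely, let $\mathbf x\in E$ minimize $\mathbf w^TF$. Put

$$\mathbf z=\mathbf w-F(\mathbf x)/H+c\,\mathbf e,\tag{2}$$

where $c$ is chosen so that $z_m=0$. Then $\mathbf z\in Z$ and $\Pi(\mathbf z+F(\mathbf x)/H)=\mathbf w$. Hence $\mathbf x=\mathbf x_{\mathbf z}$ by (1).

Let $(\mathbf x,\mathbf w)$ and $(\mathbf x',\mathbf w')$ correspond to $\mathbf z$ and $\mathbf z'$. Adding the two strong convexity inequalities gives

$$(\mathbf w-\mathbf w')^T(F(\mathbf x')-F(\mathbf x))\ge\|\mathbf x-\mathbf x'\|^2.$$

Since $\Pi$ is firmly nonexpansive,

$$\|\mathbf w-\mathbf w'\|^2\le(\mathbf w-\mathbf w')^T(\mathbf z-\mathbf z')-\|\mathbf x-\mathbf x'\|^2/H.$$

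Therefore $\|\mathbf x-\mathbf x'\|^2/H\le\|\mathbf z-\mathbf z'\|^2/4$. □

For a problem in $\mathcal C(m,L)$, we subtract $F(\mathbf 0)$ from $F$ and take $C=\mathcal F\cap\mathbb B$ and $H=3L$. On $\mathbb B$ we then have $-L\le F_i\le\frac32L$, so $|F_i-F_m|\le H$. On $3\mathbb B$ we have $\|JF\|\le4\sqrt m\,L$. By (1), $\nabla\Phi_{\mathbf z}$ is Lipschitz there with constant

$$L+16mL^2/H\le6mL.\tag{3}$$

**Algorithm 3.1** Subdivision scheme for problems in $\mathcal S(m,\kappa)$

[Step 1] take $k=0$, $R_0=\sqrt{3m\kappa}$, $s=\lceil20\sqrt{m\kappa}\rceil$ and the single cube $Z$, with stored point $\mathbf 0$

[Step 2] if $3R_k\le\varepsilon$, then STOP and return the union of the balls of radius $2R_k$ around the points stored for the current cubes

[Step 3] replace every cube by its $2^{m-1}$ dyadic subcubes; for each subcube, with center $\mathbf z$, make $s$ accelerated projected gradient steps for $\Phi_{\mathbf z}$ on $C$, starting from the parent's point, and store the result

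[Step 4] let $R_{k+1}=R_k/2$ and $k\leftarrow k+1$; go to Step 2

**Theorem 3.2.** *For a problem in $\mathcal S(m,\kappa)$ and $0<\varepsilon\le1$, Algorithm 3.1 returns an outer $\varepsilon$-approximation of $E$. It treats at most $2(11\sqrt{m\kappa}/\varepsilon)^{m-1}$ subproblems and uses $O(\kappa^{m/2}\varepsilon^{1-m})$ evaluations.*

**Proof.** Every point $\mathbf z'$ of a cube of level $k$ is within $2^{1-k}\sqrt m$ of its center $\mathbf z$. Lemma 3.1 gives $\|\mathbf x_{\mathbf z'}-\mathbf x_{\mathbf z}\|\le R_k$.

We claim that the stored point is also within $R_k$ of $\mathbf x_{\mathbf z}$. This holds for $k=0$, since $R_0\ge1$. If it holds at level $k$, every run in Step 3 starts within $2R_k$ of its minimizer. The function $\Phi_{\mathbf z}$ is $1$-strongly convex. By Theorem 2.2 and (3), the run multiplies this distance by at most $2\sqrt{6m\kappa}/(s+1)\le1/4$, which proves the claim.

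The returned set therefore contains $E$ and lies in $E+3R_k\mathbb B$. At termination, $2^k<6\sqrt{3m\kappa}/\varepsilon$. The number of subproblems is at most $2\cdot2^{k(m-1)}$, and each takes $s$ evaluations. □

In the objective space, strong convexity is not needed.

**Theorem 3.3.** *For a problem in $\mathcal C(m,L)$ and $0<\varepsilon\le L$, the frontier can be approximated within $\varepsilon$ using $O((L/\varepsilon)^{m/2})$ evaluations.*

**Proof.** Take a grid of $O((L/\varepsilon)^{(m-1)/2})$ points such that every point of $Z$ is within $\sqrt{\varepsilon/H}$ of one of them. For each grid point $\mathbf z'$, Theorem 2.2 gives an $\varepsilon/2$-minimizer $\mathbf y_{\mathbf z'}$ of $\Phi_{\mathbf z'}$ over $C$ with $O(\sqrt{L/\varepsilon})$ evaluations.

Given $\mathbf w\in S_m$, let $\mathbf x\in C$ minimize $\mathbf w^TF$ over $\mathcal F$. Define $\mathbf z$ by (2), and let $\mathbf z'$ be a nearest grid point. At $\mathbf w$, the concave quadratic maximized in $\Phi_{\mathbf z'}(\mathbf x)$ has gradient $H(\mathbf z'-\mathbf z)$, up to a multiple of $\mathbf e$. Its maximum over $S_m$ thus exceeds its value at $\mathbf w$ by at most $\frac H2\|\mathbf z-\mathbf z'\|^2\le\varepsilon/2$. Hence

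$$\mathbf w^TF(\mathbf y_{\mathbf z'})\le\Phi_{\mathbf z'}(\mathbf y_{\mathbf z'})+\tfrac H2\|\mathbf w-\mathbf z'\|^2\le\Phi_{\mathbf z'}(\mathbf x)+\tfrac\varepsilon2+\tfrac H2\|\mathbf w-\mathbf z'\|^2\le\phi(\mathbf w)+\varepsilon.$$

So $\min_{\mathbf z'}\mathbf w^TF(\mathbf y_{\mathbf z'})$ is the required approximation. □

## 4. Lower bounds for unconstrained multiobjective optimization problems

We now show that both bounds are optimal. Let $\kappa\ge8$ and $0<\sigma\le2/5$, and put

$$d=m-1,\qquad \ell=\kappa/2,\qquad T=\lceil\sqrt\ell\rceil-1,\qquad \eta=3\sigma/\sqrt\ell.$$

Then $T^2<\ell$ and $T\ge\sqrt\ell/2$. The grid $\mathcal G=\eta\mathbb Z^d\cap[0,1/(9d)]^d$ has $N\ge(9d\eta)^{-d}$ points, so

$$NT\ge\frac{\sqrt\ell}2\Big(\frac{\sqrt\ell}{27d\sigma}\Big)^{m-1}.\tag{4}$$

Let $n\ge d+2NT$ and write $\mathbf x=(\mathbf t,\mathbf y)\in\mathbb R^d\times\mathbb R^{n-d}$. Take pairwise orthogonal vectors $\mathbf v_{\mathbf p,s}\in\mathbb R^{n-d}$ of norm $0$ or $1$, for $\mathbf p\in\mathcal G$ and $1\le s\le T$. With $h_{\mathbf p}(\mathbf t)=\ell(\mathbf p^T\mathbf t-\frac12\|\mathbf p\|^2)$, define the affine *pieces*

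$$\varphi_{\mathbf p,0}(\mathbf x)=h_{\mathbf p}(\mathbf t)-3\sigma^2,\qquad \varphi_{\mathbf p,s}(\mathbf x)=h_{\mathbf p}(\mathbf t)+\sigma\sqrt T\,\mathbf v_{\mathbf p,s}^T\mathbf y-\frac{s\sigma^2}T\quad(1\le s\le T).$$

Let $\varphi$ be the maximum of all pieces. Its Moreau envelope

$$\psi(\mathbf x)=\min_{\mathbf x'}\Big\{\varphi(\mathbf x')+\frac\ell2\|\mathbf x-\mathbf x'\|^2\Big\}$$

is convex and has an $\ell$-Lipschitz gradient. A point $\mathbf x'=(\mathbf t',\mathbf y')$ attains this minimum exactly when there are convex weights $\pi_{\mathbf p,s}$, supported on pieces that are maximal at $\mathbf x'$, with

$$\mathbf t'=\mathbf t-\bar{\mathbf p},\qquad \mathbf y'=\mathbf y-\frac{\sigma\sqrt T}\ell\sum_{\mathbf p,\,s\ge1}\pi_{\mathbf p,s}\mathbf v_{\mathbf p,s},\qquad \bar{\mathbf p}:=\sum_{\mathbf p,s}\pi_{\mathbf p,s}\mathbf p.\tag{5}$$

In that case $\nabla\psi(\mathbf x)=\ell(\mathbf x-\mathbf x')$.

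We take $\mathcal F=\mathbb R^n$, $\mathbf a_i=\mathbf e_i/3$ for $i\le d$, $\mathbf a_m=\mathbf 0$, and

$$F_i(\mathbf x)=\psi(\mathbf x)+\frac\ell2\|\mathbf t-\mathbf a_i\|^2+\frac12\|\mathbf y\|^2.\tag{6}$$

**Lemma 4.1.** *Problem (6) belongs to $\mathcal S(m,\kappa)$, and every point of $E$ satisfies $\mathbf v_{\mathbf p,s}^T\mathbf y\le0$ for all $\mathbf p,s$. If $\mathbf v_{\mathbf p,1},\dots,\mathbf v_{\mathbf p,T}$ are unit vectors for some $\mathbf p$, then one point of $E$ satisfies*

$$\mathbf v_{\mathbf p,s}^T\mathbf y\le-\frac\sigma{2\sqrt T}\qquad(s=1,\dots,T).$$

**Proof.** The objectives are $1$-strongly convex and have $2\ell$-Lipschitz gradients. Put $\mathbf a=\sum_iw_i\mathbf a_i$. By (5), $\mathbf x$ minimizes $\mathbf w^TF$ exactly when

$$\mathbf t=\mathbf a-\bar{\mathbf p},\qquad \mathbf y=-\sigma\sqrt T\sum_{\mathbf p,\,s\ge1}\pi_{\mathbf p,s}\mathbf v_{\mathbf p,s}.\tag{7}$$

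This proves the sign condition. It also gives $\mathbf y'=\lambda\mathbf y$, where $\lambda=1+1/\ell$. For a unit vector $\mathbf v_{\mathbf p,s}$, it follows that

$$\varphi_{\mathbf p,s}(\mathbf x')=h_{\mathbf p}(\mathbf t')-\sigma^2(\lambda T\pi_{\mathbf p,s}+s/T).\tag{8}$$

If $\pi_{\mathbf p,s}>0$, comparison with $\varphi_{\mathbf p,0}$ yields $T\pi_{\mathbf p,s}\le3$. Thus $\|\mathbf y\|^2\le3\sigma^2\le12/25$. Moreover, $\|\mathbf t\|\le1/3+1/9$. Hence $E\subseteq\mathbb B$, and Remark 1 gives (A3).

For the last statement, choose $\mathbf a=3\mathbf p$, which lies in the convex hull of the $\mathbf a_i$. Put

$$\pi_{\mathbf p,s}=\frac1T+\frac{(T+1)/2-s}{\lambda T^2}\ge\frac1{2T}\qquad(s=1,\dots,T),$$

and let all other weights be zero. These weights sum to one. Define $\mathbf x$ and $\mathbf x'$ by (7) and (5), so that $\mathbf t'=\mathbf p$.

By (8), the $T$ chosen pieces have the common value

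$$h_{\mathbf p}(\mathbf p)-\sigma^2\Big(\lambda+\frac{T+1}{2T}\Big)\ge h_{\mathbf p}(\mathbf p)-3\sigma^2.$$

Every piece at another grid point has value at most $h_{\mathbf p}(\mathbf p)-\ell\eta^2/2=h_{\mathbf p}(\mathbf p)-\frac92\sigma^2$. The chosen pieces are therefore maximal. Hence $\mathbf x\in E$, and (7) gives the stated inequalities. □

The next lemma shows that an evaluation reveals at most $2^d$ of the $NT$ vectors, wherever it is made.

**Lemma 4.2.** *Let a deterministic first-order method make at most $NT/2^{m+1}$ evaluations. Then there are an orthonormal family $(\mathbf v_{\mathbf p,s})$, a grid point $\mathbf p$ and an integer $0\le s_0\le T/4$ with the following property. The answers received on problem (6) do not change if the vectors $\mathbf v_{\mathbf p,s}$, $s>s_0$, are all negated or all replaced by zero.*

**Proof.** We fix the vectors gradually. At any time, the first $s_{\mathbf p}$ vectors at $\mathbf p$ are fixed and the remaining ones are *free*. Initially all vectors are free.

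When the method queries $\mathbf x=(\mathbf t,\mathbf y)$, choose the free vectors provisionally. We make the whole family orthonormal and the free vectors orthogonal to the $\mathbf y$-parts of all queries so far, including this one. The dimension is large enough for this. Take $\mathbf x'$ and $\pi$ as in (5), answer the query, and fix every free vector with positive weight.

We count these vectors. By (5), a free piece has the value

$$\varphi_{\mathbf p,s}(\mathbf x')=h_{\mathbf p}(\mathbf t')-\sigma^2\Big(\frac{T\pi_{\mathbf p,s}}\ell+\frac sT\Big).$$

Since $T/\ell<1/T$, the first free piece at $\mathbf p$ is strictly larger than all later ones. It is thus the only free piece at $\mathbf p$ that can have positive weight. If it does, comparison with the pieces $\varphi_{\mathbf p',0}$ gives

$$\|\mathbf p-\mathbf t'\|^2\le\|\mathbf p'-\mathbf t'\|^2+\tfrac23\eta^2\qquad\text{for all }\mathbf p'\in\mathcal G.\tag{9}$$

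Suppose that $\mathbf p$ and $\tilde{\mathbf p}$ both satisfy (9), with $\tilde p_i-p_i\ge2\eta$. Compare them with $\mathbf p+\eta\mathbf e_i$ and $\tilde{\mathbf p}-\eta\mathbf e_i$, respectively, and add the inequalities. We obtain

$$2\eta^2\le2\eta(\tilde p_i-p_i)-2\eta^2\le\tfrac43\eta^2,$$

which is impossible. So at most $2^d$ grid points satisfy (9), and at most $2^d$ vectors are fixed.

After this step, $\mathbf y'$ is a linear combination of $\mathbf y$ and fixed vectors. Replacing the remaining free vectors by any vectors orthogonal to these changes no piece value at $\mathbf x'$. The same $\mathbf x'$ and $\pi$ then satisfy (5), so the answer stays valid. This covers all later provisional choices and the two modifications in the statement.

At the end, at most $NT/4$ vectors are fixed. Hence $s_0:=s_{\mathbf p}\le T/4$ for some $\mathbf p$. □

**Theorem 4.3.** *For every $m\ge2$ there is $c_m>0$ such that the following statements hold for deterministic first-order methods in all sufficiently large dimensions.*

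*(a) Let $\kappa\ge8$ and $0<\varepsilon\le1/15$. A method that returns an $\varepsilon$-approximation of $E$ for every unconstrained problem in $\mathcal S(m,\kappa)$ needs at least $c_m\kappa^{m/2}\varepsilon^{1-m}$ evaluations in the worst case.*

*(b) Let $0<\varepsilon\le L/480$. A method that approximates the frontier within $\varepsilon$ for every unconstrained problem in $\mathcal C(m,L)$ needs at least $c_m(L/\varepsilon)^{m/2}$ evaluations in the worst case.*

**Proof.** By (4), it suffices to show that $NT/2^{m+1}$ evaluations are not enough. Assume the contrary and apply Lemma 4.2.

(a) Take $\sigma=6\varepsilon$ and the unit vector $\mathbf u=-(T-s_0)^{-1/2}\sum_{s>s_0}\mathbf v_{\mathbf p,s}$. By Lemma 4.1, some point of $E$ satisfies

$$\mathbf u^T\mathbf y\ge\frac{\sigma\sqrt{T-s_0}}{2\sqrt T}\ge\frac{\sqrt3\,\sigma}4>2\varepsilon.$$

After these vectors are negated, the whole weakly efficient set satisfies $\mathbf u^T\mathbf y\le0$. No set is an $\varepsilon$-approximation for both problems, but the method returns the same set for both.

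(b) Divide the objectives by $60\varepsilon$. The accuracy becomes $1/60$, and the Lipschitz constant becomes $\kappa=L/(60\varepsilon)\ge8$. Take $\sigma=2/5$ and the weight $\mathbf w$ with $\sum_iw_i\mathbf a_i=3\mathbf p$. The expression

$$h_{\mathbf p}(\mathbf t')+\frac\ell2\|\mathbf t-\mathbf t'\|^2+\frac\ell2\sum_iw_i\|\mathbf t-\mathbf a_i\|^2$$

is minimized at $\mathbf t'=\mathbf p$, $\mathbf t=2\mathbf p$. Denote its minimum by $A$.

For the original problem, use these values together with $\mathbf y=\mathbf y'=-\sigma T^{-1/2}\sum_s\mathbf v_{\mathbf p,s}$. Every piece is then at most $h_{\mathbf p}(\mathbf p)-\sigma^2(1+1/T)$. Hence

$$\phi(\mathbf w)\le A-\sigma^2(1/2+1/T).$$

After the vectors with $s>s_0$ are replaced by zero, the piece $\varphi_{\mathbf p,s_0+1}$ alone gives

$$\phi(\mathbf w)\ge A-\sigma^2(1/4+1/T).$$

The two values differ by at least $1/25>2/60$, although the method receives the same answers. □

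**Remark 2.** Theorem 4.3 does not restrict the size or form of the output. It applies to inner and outer approximations and to every deterministic choice of starting points, joint decreasing directions and step lengths. Letting $\kappa\to\infty$ in part (a), and rescaling the objectives, shows that no dimension-free bound exists for approximating $E$ in $\mathcal C(m,L)$.

## 5. Portfolio optimization problems

The preceding bounds leave open whether explicit data can be exploited. We consider the long-only mean–variance problem with a fixed number $r=m-1$ of return criteria:

$$\left.\begin{array}{l}\text{Min }\big(-\mathbf u_1^T\mathbf x,\dots,-\mathbf u_r^T\mathbf x,\ \mathbf x^TV\mathbf x\big)^T\\ \mathbf x\in S_n.\end{array}\right\}\qquad(POP)$$

The data are rational, with encoding length $|I|$. The matrix $V$ is symmetric positive definite with condition number $\kappa$. The case $r=1$ is the Markowitz problem. We call $V$ an *$f$-factor matrix* if it is a positive multiple of the identity plus a positive semidefinite matrix of rank at most $f$.

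For $\boldsymbol\tau\in\mathbb R^r_\oplus$, let $\mathbf x(\boldsymbol\tau)$ minimize $\mathbf x^TV\mathbf x-\sum_i\tau_i\mathbf u_i^T\mathbf x$ over $S_n$. This point is unique and depends continuously on $\boldsymbol\tau$. The set of Pareto efficient, that is, nondominated, portfolios is

$$E^\circ=\{\mathbf x(\boldsymbol\tau):\boldsymbol\tau\in\mathbb R^r_\oplus\}.$$

Indeed, a unique minimizer of a weighted sum is efficient. Conversely, an efficient portfolio minimizes the variance under linear lower bounds on the returns, and these bounds have Lagrange multipliers. By Theorem 2.1, $E$ is the union of $E^\circ$ and the faces of $S_n$ that maximize $\sum_i\tau_i\mathbf u_i^T\mathbf x$ for some nonzero $\boldsymbol\tau\in\mathbb R^r_\oplus$.

### 5.1. An upper bound

**Theorem 5.1.** *For fixed $r$ and rational $0<\varepsilon\le1$, an outer $\varepsilon$-approximation of $E^\circ$ by balls can be computed in time $(\sqrt\kappa/\varepsilon)^r$ times a polynomial in $|I|$ and the encoding length of $\varepsilon$.*

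**Proof.** Scale $V$ by a power of two so that its smallest eigenvalue lies in $[1/2,1)$. Compute a rational bound $\Lambda\le2\kappa$ on its largest eigenvalue. Put $\mathbf g=\sum_i\tau_i\mathbf u_i$. Since $|(V\mathbf x)_j|\le\Lambda$ on $S_n$, the optimality conditions show that $x_j(\boldsymbol\tau)>0$ implies $\max_kg_k-g_j\le4\Lambda$.

The hyperplanes $g_k-g_j=0$ and $g_k-g_j=4\Lambda$ divide $\mathbb R^r_\oplus$ into polynomially many closed full-dimensional cells. In the interior of a cell, we can fix an index $k$ maximizing $g_k$, and the set $J=\{j:g_k-g_j\le4\Lambda\}$ is constant. By continuity, $\mathbf x(\boldsymbol\tau)$ is supported in $J$ on the whole cell.

On this cell, the vectors $(g_k-g_j)_{j\in J}$ form a polytope of dimension at most $r$ in $[0,4\Lambda]^J$, with polynomially many vertices. By Carathéodory's theorem, it is the union of the convex hulls of the $(r+1)$-tuples of its vertices.

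For such a tuple $\mathbf d_1,\dots,\mathbf d_{r+1}$, the corresponding portfolios form the weakly efficient set of the objectives $\mathbf x^TV\mathbf x+\mathbf d_i^T\mathbf x_J$ on the face of $S_n$ indexed by $J$. Lemma 3.1 applies with $H=4\Lambda$. It therefore suffices to compute $\mathbf x_{\mathbf z}$ on a grid of $O((\sqrt\kappa/\varepsilon)^r)$ parameters and to take the balls of radius $\varepsilon$ around these points.

Dualizing the inner maximum in $\Phi_{\mathbf z}$ turns each subproblem into a convex quadratic program. These are solvable in polynomial time (Kozlov et al., 1980). □

### 5.2. Encoding a search problem in the efficient set

A *selection problem* consists of $K$ lists, each containing $N$ vectors $\mathbf a_{l,1},\dots,\mathbf a_{l,N}\in\{0,\dots,M\}^p$, and a target $\mathbf b\in\{0,\dots,M\}^p$. Here $K,N,M,p$ are positive integers. The problem is *solvable* if $\sum_l\mathbf a_{l,i_l}\geqq\mathbf b$ for some indices $i_1,\dots,i_K$.

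Assume $K=rk$, and let $\delta\in(0,1/2]$ be rational. Each list will be represented by a *layer* of assets. While the mass of one layer moves between two suitable neighboring assets, the mass of the next layer sweeps through its whole list. The efficient portfolios will thus visit every selection.

Divide the layers $l=1,\dots,K$ into $r$ *chains* of $k$ consecutive layers. Let $d(l)\in\{0,\dots,k-1\}$ be the depth of layer $l$ in its chain. Put

$$B=3N+2,\qquad w_l=(8B^2)^{-d(l)},\qquad \omega=\frac{(8B^2)^{1-k}}{12pM},\qquad \mu=\frac\omega{32p},\qquad \theta=\frac\delta{32pKM},$$

$$\varrho=\frac1{10KMB},\qquad C=1+\frac{B^2}\theta,\qquad P=\frac{3C^2}{\varrho^2},\qquad \bar\tau=4BC,\qquad \xi=\frac\omega{8r\bar\tau}.$$

There are two main assets, with weights $x_1$ and $x_2$. The other assets have weights $\theta y_{l,j}$ for $1\le l\le K$ and $0\le j\le B$, and $\theta s_h$ and $\theta v_h$ for $1\le h\le p$. Item $i$ of list $l$ occupies the positions $3i-1$ and $3i$ of layer $l$. In particular, two adjacent positions meet at most one item.

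Define the *residuals*

$$\begin{aligned}
\rho^1_l&=\sum_jy_{l,j}-1,\\
\rho^2_l&=\sum_jj\,y_{l,j}-1-3N\sum_{i=1}^Ny_{l-1,3i}\qquad(d(l)>0),\\
\rho^3_h&=b_h-\tfrac12+\tfrac14x_2+s_h-v_h-\sum_{l,i}(\mathbf a_{l,i})_h\,(y_{l,3i-1}+y_{l,3i}),
\end{aligned}$$

and collect them in a vector $\boldsymbol\rho(\mathbf x)$. The variance on $S_n$ is

$$q(\mathbf x)=(1+c(\mathbf x))^2+P\|\boldsymbol\rho(\mathbf x)\|^2+\mu\|\mathbf x\|^2,$$

where

$$c(\mathbf x)=\sum_{l,j}w_l(B-j)^2y_{l,j}+\omega\sum_hv_h+\frac\omega8x_1.$$

Note that $1\le1+c(\mathbf x)\le C$ on $S_n$. Multiplying the constants inside the squares by $\mathbf e^T\mathbf x$ writes $q$ as $\mathbf x^TV\mathbf x$, where $V$ is a $(2K+p)$-factor matrix. Finally, if $l$ is the first layer of chain $i$, the $i$-th return is

$$\mathbf u_i^T\mathbf x=\xi x_1-\sum_jj\,y_{l,j}.$$

We now write the optimality conditions at $\mathbf x=\mathbf x(\boldsymbol\tau)$, divided by $\chi=2(1+c(\mathbf x))\in[2,2C]$. Let $\alpha_l,\beta_l,\gamma_h$ be $2P/\chi$ times $\rho^1_l,\rho^2_l,\rho^3_h$, respectively. For the first layer of chain $i$, put $\beta_l=\tau_i/\chi$. Let

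$$t=\frac\xi\chi\sum_i\tau_i.$$

There is a budget multiplier $\nu$ such that

$$\begin{aligned}
x_1&:&\omega/8-t+\ast&\ge\nu,\\
x_2&:&\tfrac14\textstyle\sum_h\gamma_h+\ast&\ge\nu,\\
s_h&:&\gamma_h+\ast&\ge\theta\nu,\\
v_h&:&\omega-\gamma_h+\ast&\ge\theta\nu,\\
y_{l,j}&:&R_{l,j}:=w_l(B-j)^2+\alpha_l+\beta_lj+\eta_{l,j}&\ge\theta\nu.
\end{aligned}\tag{10}$$

Equality holds whenever the indicated variable is positive. Each $\ast$ stands for a number in $[0,\mu]$ that comes from $\mu\|\mathbf x\|^2$. The remaining terms satisfy

$$|\eta_{l,j}|\le3N|\beta_{l+1}|+M\sum_h|\gamma_h|+\mu,\tag{11}$$

where the first summand is absent for the last layer of a chain.

**Lemma 5.2.** *For every $\boldsymbol\tau\in\mathbb R^r_\oplus$, the following statements hold at $\mathbf x(\boldsymbol\tau)$.*

*(a) We have $x_1+x_2\ge1-\delta$.*

*(b) If $x_2>0$, then $t\le\omega$.*

*(c) If $t\le\omega$, then $\|\boldsymbol\rho\|\le\varrho$. Moreover, with $\zeta=\omega/(16p)$,*

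$$-\zeta\le\gamma_h\le\omega+\zeta,\qquad s_h>0\Rightarrow\gamma_h\le\zeta,\qquad v_h>0\Rightarrow\gamma_h\ge\omega-\zeta.$$

**Proof.** Define a reference portfolio $\hat{\mathbf x}$ as follows. Set $y_{l,0}=1$ in the first layer of each chain and $y_{l,1}=1$ in the other layers. Choose $v_h-s_h=b_h-1/2$ with $v_hs_h=0$, and put the remaining weight on asset 1. Then $\boldsymbol\rho(\hat{\mathbf x})=\mathbf 0$, $\hat x_1\ge1-\delta$ and $\mathbf u_i^T\hat{\mathbf x}=\xi\hat x_1$.

Since $\mathbf u_i^T\mathbf x\le\xi x_1$, comparison with $\hat{\mathbf x}$ gives

$$1+P\|\boldsymbol\rho(\mathbf x)\|^2\le q(\mathbf x)\le C^2+\mu+\chi t(x_1-\hat x_1).$$

If $t\le\omega$ or $x_1\le\hat x_1$, it follows that $P\|\boldsymbol\rho\|^2\le3C^2$, that is, $\|\boldsymbol\rho\|\le\varrho$.

The first line of (10) gives

$$\nu\le\omega/8+\mu\le5\omega/32.\tag{12}$$

Hence $s_h$ and $v_h$ are never both positive, since adding their equalities would give $2\theta\nu\ge\omega$.

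(a) The statement is clear if $x_1\ge\hat x_1$. Otherwise $\|\boldsymbol\rho\|\le\varrho$. Then $\sum_jy_{l,j}\le2$ and $s_h+v_h=|s_h-v_h|\le2KM+M+1$. The auxiliary assets thus have total weight at most $6pKM\theta\le\delta$.

(b) If $x_2>0$, the second and third lines of (10) give $\nu\ge\frac p4(\theta\nu-\mu)$. Hence $\nu\ge-p\mu/2=-\omega/64$. The first line then gives $t\le\omega/8+\mu-\nu\le\omega$.

(c) The residual bound was proved above. By (a), one of $x_1,x_2$ is positive. If $x_1>0$, then $\nu\ge\omega/8-t\ge-\omega$. If $x_2>0$, then $\nu\ge-\omega/64$. Together with (12), this gives $|\nu|\le\omega$, and so $\mu+\theta|\nu|\le\zeta$. The third and fourth lines of (10) now yield the claims. □

**Lemma 5.3.** *If $t\le\omega$, every layer of $\mathbf x(\boldsymbol\tau)$ is supported on one position or on two adjacent positions. Moreover, for any indices $i_1,\dots,i_K$ there is $\boldsymbol\tau\in[0,\bar\tau]^r$ for which every layer $l$ is supported in $\{3i_l-1,3i_l\}$.*

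**Proof.** Let $t\le\omega$. Denote the mean position of layer $l$ and its relative mass on the positions $3,6,\dots,3N$ by

$$\pi_l=\frac{\sum_jj\,y_{l,j}}{\sum_jy_{l,j}},\qquad o_l=\frac{\sum_{i=1}^Ny_{l,3i}}{\sum_jy_{l,j}}\in[0,1].$$

For $d(l)>0$, the residual bound gives

$$|\pi_l-1-3No_{l-1}|\le(B+3N+1)\varrho\le1/5.\tag{13}$$

In particular, $0<\pi_l<B$ for these layers.

We proceed backward along each chain. We show that $|\eta_{l,j}|<w_l/2$, and that $0\le\beta_l\le2Bw_l$ if $d(l)>0$. By Lemma 5.2(c), the last two terms in (11) sum to at most $3pM\omega\le w_l/4$. The first term is either absent or, by induction, at most $6NBw_{l+1}<w_l/4$. Thus $|\eta_{l,j}|<w_l/2$, and for $0\le j<B$ we obtain

$$\beta_l-2w_l(B-j)<R_{l,j+1}-R_{l,j}<\beta_l-2w_l(B-j-1).\tag{14}$$

These differences increase strictly with $j$. So $R_{l,j}$ has one minimizer or two adjacent minimizers, and by (10) they contain the support of the layer. If $d(l)>0$, the support contains an index $j$ with $0<j<B$, because $0<\pi_l<B$. Applying (14) on both sides of this minimizer gives $0\le\beta_l\le2Bw_l$. This completes the induction and proves the first statement.

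On the cube $Q=[0,\bar\tau]^r$ we have $t\le\omega/16$, so the first statement applies there. Call layer $l$ *low*, *correct* or *high* according as $\pi_l$ lies below, in or above $[3i_l-1,3i_l]$. A correct layer has the required support.

Let $A_i^+\subseteq Q$ be the set of parameters for which chain $i$ has an incorrect layer and the first such layer is high. Define $A_i^-$ in the same way with low layers. These two sets are disjoint, and we show that they are open in $Q$.

If $\pi_l=3i_l-1$, the layer is concentrated at this position. Then $o_l=0$, and (13) shows that the next layer in the chain is low. Consequently, at a point of $A_i^+$, all layers before the first incorrect one lie strictly above their left endpoints. The first incorrect layer lies strictly above its right endpoint. These strict inequalities persist nearby and imply membership in $A_i^+$. The argument for $A_i^-$ is symmetric, since $\pi_l=3i_l$ gives $o_l=1$ and makes the next layer high.

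Let $l$ be the first layer of chain $i$. If $\tau_i=0$, then $\beta_l=0$, and (14) concentrates the layer at position $B$. If $\tau_i=\bar\tau$, then $\beta_l\ge2B$, and the layer is concentrated at position $0$. Hence Theorem 2.3 applies to

$$\Theta_i(\boldsymbol\tau)=\operatorname{dist}(\boldsymbol\tau,Q\setminus A_i^+)-\operatorname{dist}(\boldsymbol\tau,Q\setminus A_i^-).$$

A common zero belongs to none of the sets $A_i^\pm$, so all its layers are correct. □

**Theorem 5.4.** *Given a selection problem with $K=rk$ lists and a rational $\delta\in(0,1/2]$, one can construct in polynomial time an instance of $(POP)$ with a $(2K+p)$-factor covariance matrix and*

$$\kappa\le(200N^2)^k\,(KNpM/\delta)^{O(1)}$$

*that has the following properties.*

*(a) We have $E=E^\circ$ and $\mathbf e_1\in E$, and every $\mathbf x\in E$ satisfies $x_1+x_2\ge1-\delta$.*

*(b) If the selection problem is unsolvable, then $x_2=0$ for every $\mathbf x\in E$.*

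*(c) If it is solvable, then $x_1=0$ for some $\mathbf x\in E$.*

**Proof.** All parameters of the construction have polynomial encoding length. The entries of $V$ are bounded by $(KNpM/\delta)^{O(1)}$, and its smallest eigenvalue is at least $\mu$. Since $8B^2\le200N^2$, the bound on $\kappa$ follows.

(a) The portfolio $\mathbf e_1$ is the unique maximizer of every return, hence of every nontrivial nonnegative combination of the returns. It is therefore efficient, and $E=E^\circ$. The remaining claim is Lemma 5.2(a).

(b) Suppose that $x_2>0$ at some $\mathbf x(\boldsymbol\tau)$. By Lemmas 5.2 and 5.3, the support of each layer meets at most one item. Select this item, or an arbitrary one if there is none. Some coordinate $h$ then satisfies $\sum_l(\mathbf a_{l,i_l})_h\le b_h-1$. The residual bounds give

$$s_h-v_h\le\varrho+KM\varrho-\tfrac12<0.$$

Thus $v_h>0$ and $\gamma_h\ge\omega-\zeta$. The equality for $x_2$ in (10) yields $\nu\ge(\omega-p\zeta)/4=15\omega/64$. This contradicts (12).

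(c) Apply Lemma 5.3 to a solution of the selection problem. At the resulting portfolio, every $h$ satisfies

$$s_h-v_h\ge-\varrho-KM\varrho+\tfrac12-\tfrac14x_2>0.$$

So $\gamma_h\le\zeta$ for all $h$, and (10) gives $\nu\le p\zeta/4+\mu<\omega/16$. If $x_1$ were positive, we would have $\nu\ge\omega/8-t\ge\omega/16$. Hence $x_1=0$. □

### 5.3. Lower bounds

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $h$ variables cannot be solved in time $O(2^{ch})$. The Strong Exponential Time Hypothesis (SETH) implies that, for every $c<1$, CNF-SAT cannot be solved in time $2^{ch}$ times a polynomial in the formula size. See Impagliazzo and Paturi (2001) and Impagliazzo et al. (2001).

**Theorem 5.5.** *Fix $r\ge1$ and $0<\varepsilon<1$. Consider algorithms that, given $(POP)$, return an outer $\varepsilon$-approximation of $E^\circ$, or of $E$, as a list of rational balls or polytopes.*

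*(a) Unless $\mathrm P=\mathrm{NP}$, no such algorithm runs in polynomial time. Moreover, it is NP-complete to decide whether a given asset has positive weight in some portfolio of $E^\circ$.*

*(b) Under SETH, no such algorithm runs in time $\kappa^{r/2-\gamma}|I|^{O(1)}$ for any $0<\gamma<r/2$.*

*(c) Let $r=1$. Under ETH, no such algorithm runs in time $G(f)|I|^{o(f)}$ on instances with an $f$-factor covariance matrix, for any function $G$.*

*The lower bounds hold even on instances for which a vertex or an edge of $S_n$ is an $\varepsilon/2$-approximation of $E=E^\circ$. For $\varepsilon<1/2$, they also hold for $\varepsilon$-approximations that need not be outer, including finite lists of points.*

**Proof.** Use Theorem 5.4 with a fixed rational $\delta<\min\{\varepsilon/4,1-\varepsilon\}$. In the unsolvable case, $x_2\le\varepsilon$ on the returned set. In the solvable case, that set contains a point with $x_2\ge1-\delta>\varepsilon$. Maximizing $x_2$ over the output therefore decides the selection problem. For approximations that are not outer, the second bound becomes $1-\delta-\varepsilon$, and we also require $\delta<1-2\varepsilon$.

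The set $E$ is connected. By Theorem 5.4, the vertex $\mathbf e_1$ in the unsolvable case, and the edge $[\mathbf e_1,\mathbf e_2]$ in the solvable case, is a $\sqrt2\,\delta$-approximation of it.

We must also account for the cost of reading the output, which matters in (b). For points, balls and boxes, the maximum of $x_2$ is found in nearly linear time. We understand general polytopes to be given by their vertices, or each by a system of inequalities of size $|I|^{O(1)}$. The overhead is then a factor $|I|^{O(1)}$.

Now take a CNF formula with $h$ variables and $p$ clauses, and fix an integer $g\ge1$. After adding dummy variables, divide the variables into $K=rk$ groups of size $g$, where $k=\lceil h/(rg)\rceil$. For each group, list the $N=2^g$ indicator vectors of the clauses satisfied by its assignments. With $M=1$ and $\mathbf b=\mathbf e$, this selection problem is solvable exactly when the formula is satisfiable. The resulting instance of $(POP)$ has polynomial size.

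(a) This reduction proves both hardness statements. For membership in NP, guess the support of $\mathbf x(\boldsymbol\tau)$. The optimality conditions are then linear in $\mathbf x$, $\boldsymbol\tau$ and the budget multiplier, so one linear program tests whether the given weight can be positive.

(b) We have $(200N^2)^{kr/2}\le2^{(g+4)kr}$ and $kr\le h/g+r$. The assumed algorithm would thus decide satisfiability in time

$$2^{(1+4/g)(1-2\gamma/r)h}$$

times a polynomial. For large $g$, this contradicts SETH.

(c) Combine the sparsification lemma of Impagliazzo et al. (2001) with the standard reduction from 3-SAT to SUBSET SUM. Under ETH, there is $c>0$ such that SUBSET SUM with $h$ numbers of $O(h)$ bits cannot be solved in time $O(2^{ch})$.

Let $S$ be the sum of the numbers and $b\le S$ the target. Divide the numbers into $K$ groups of equal size, padding with zeros. For every subset sum $a$ within a group, list the vector $(a,S-a)$. Take $\mathbf b=(b,KS-b)$ and $M=KS$. This selection problem is equivalent to the given instance.

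Theorem 5.4 gives $f=2K+2$ and $|I|\le2^{O(h/K)}(hK)^{O(1)}$. For a sufficiently large constant $K$, the assumed algorithm would run in time $O(2^{ch})$, a contradiction. □

**Remark 3.** The proof uses only the coordinate $x_2$, so it remains valid when errors are measured in the maximum norm. In that norm both accuracy thresholds are sharp. The whole simplex is always an outer $1$-approximation, and the point $\mathbf e/2$ is always a $1/2$-approximation.

**Remark 4.** Part (b) matches Theorem 5.1. Part (c) is also of the right order. If $r=1$ and $V$ equals $\mu$ times the identity plus a positive semidefinite matrix $W$ of rank $f$, the optimality conditions read

$$2\mu x_j=\max\{0,\ \nu+\tau u_j-2(W\mathbf x)_j\}.$$

The support is thus determined by the signs of $n$ linear functions of $f+2$ variables. There are $n^{O(f)}$ sign patterns, and each gives a polyhedral piece of $E^\circ$.

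## 6. Conclusions and further research

For a fixed number of smooth strongly convex objectives, outer approximation has a predictable, dimension-free evaluation cost. Algorithm 3.1 attains the optimal worst-case order among deterministic first-order methods. For explicit mean–variance problems, the whole efficient set is tractable when the condition number is polynomially bounded or the number of factors is fixed. Without such a restriction, even its coarse approximation is NP-hard, already for two objectives. This confirms, in the worst case, the doubt expressed by Grad et al. (2026), and it identifies conditioning as the source of the difficulty.

The results have definite limits. The constants in Theorems 3.2 and 4.3 do not match as functions of $m$. The oracle lower bound requires high dimension and is proved only for deterministic methods. The hard portfolio instances are exponentially ill-conditioned, and we make no claim about typical market data.

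Three questions remain open here: the extension of Theorem 4.3 to randomized methods, the optimal dependence on a growing number of objectives, and the savings possible when second derivatives are available and Lipschitz continuous.

## References

Alshahrani, M. (2026). Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324.

Beck, A., & Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, *2*(1), 183–202.

Bronshtein, E. M., & Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, *16*, 852–853.

Dellnitz, M., Schütze, O., & Hestermeyer, T. (2005). Covering Pareto sets by multilevel subdivision techniques. *Journal of Optimization Theory and Applications*, *124*(1), 113–136.

Disser, Y., & Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, *15*(1), Article 5.

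Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, *10*, 227–236.

Fliege, J., Vaz, A. I. F., & Vicente, L. N. (2019). Complexity of gradient descent for multiobjective optimization. *Optimization Methods & Software*, *34*(5), 949–959.

Gärtner, B., Jaggi, M., & Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, *3*(1), 168–195.

Grad, S.-M., Illés, T., & Rigó, P. R. (2026). New computable algorithms for smooth multiobjective optimization problems. *European Journal of Operational Research*. https://doi.org/10.1016/j.ejor.2026.07.047.

Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, *31*(1), 1–14.

Illés, T., & Lovics, G. (2018). Approximation of the whole Pareto optimal set for the vector optimization problem. *Acta Polytechnica Hungarica*, *15*(1), 127–148.

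Impagliazzo, R., & Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, *62*(2), 367–375.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*(4), 512–530.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, *20*(5), 223–228.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly*, *104*(6), 545–550.

Mairal, J., & Yu, B. (2012). Complexity analysis of the Lasso regularization path. In *Proceedings of the 29th International Conference on Machine Learning*.

Markowitz, H. M. (1952). Portfolio selection. *The Journal of Finance*, *7*(1), 77–91.

Miettinen, K. M. (1999). *Nonlinear multiobjective optimization*. Kluwer.

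Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, *29*, 341–346.

Murty, K. G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*, *19*, 213–219.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Papadimitriou, C. H., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st Symposium on Foundations of Computer Science* (pp. 86–92).

Pascoletti, A., & Serafini, P. (1984). Scalarizing vector optimization problems. *Journal of Optimization Theory and Applications*, *42*, 499–524.

Sampaio, P. R. (2025). Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.

Sugishita, N., & Carvalho, M. (2025). Complexity of bilevel linear programming with a single upper-level variable. Preprint.

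Tanabe, H., Fukuda, E. H., & Yamashita, N. (2023). An accelerated proximal gradient method for multiobjective optimization. *Computational Optimization and Applications*, *86*, 421–455.
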